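\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\expit}{\operatorname{expit}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{From Infinitesimal to Finite Policy Effects:\\
The Cost of the Horizon under Latent Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitesimal policy effects can be estimated at a cost polynomial in the horizon $T$ even when the state of the system is hidden. We study the cost of evaluating a policy change of fixed size. Outcomes are bounded, the hidden Markov state is arbitrary, and both policies are known functions of the observed part of the state. We assume concentrability: no policy makes a set of states more than $C$ times as likely as the status quo does. We do not assume mixing, observability or a model for the dynamics. For distinct time-invariant policies and $C\ge4$, polynomially many trajectories suffice at every fixed accuracy if and only if the one-step likelihood ratio is bounded above and away from zero. The minimax sample size at small accuracy $\delta\ge1/T$ is then $T^{\Theta(\log(1/\delta))}$. When the new policy also satisfies concentrability, we bound the sample size on both sides through one index of the tails of this ratio, provided the index grows slowly enough. For Gaussian actions, a fixed shift then requires $\exp\exp\Theta(\sqrt{\log T})$ trajectories, and added noise of small variance $\varepsilon$ requires $\exp(T^{\Theta(\varepsilon)})$. For Laplace actions both changes have polynomial cost. All upper bounds are attained by linear combinations of higher-order infinitesimal effects.
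\end{abstract}

\section{Introduction}

An analyst who observes many units over a long period would often like to predict how they would fare under a different decision rule. If the state that carries the effects of past actions is recorded, one can reweight states, which is feasible when their distribution is not too sensitive to the policy (Liu et al., 2018; Kallus and Uehara, 2022). If the state is hidden, as a consumer's reference price is, the generic method is to reweight whole trajectories. Its variance is exponential in the horizon $T$, and this is unavoidable without further assumptions (Kallus and Uehara, 2020).

Lai and Wager (2026) avoid this difficulty by changing the question. They perturb status-quo actions by swapping them, shifting them or adding noise, and estimate the derivative of welfare at zero perturbation. Under moment conditions, this infinitesimal policy effect (IPE) has an oracle variance polynomial in $T$. But a change that is actually deployed has a size, and it acts in each of the $T$ periods. This raises the question of when its effect can be learned, and whether infinitesimal effects help to learn it.

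We answer this question under the concentrability condition of offline reinforcement learning, imposed on a state that the analyst need not see. The answer depends on a simple feature of the two policies. For any set of actions, count how often each policy is expected to use it in $S$ periods, add one to both counts, and take the ratio of the larger to the smaller. Let $\Lambda(S)$ be the largest such ratio. Suppose that both policies satisfy concentrability with a constant $C\ge4$, and that they are distinct and time-invariant. For large $T$, small fixed $\delta$ and $\Lambda(T^2)\le T^{1/5}$, we show that the number $n^*$ of trajectories needed for accuracy $\delta$ obeys
\[
c\,\Lambda(\sqrt T)\ \le\ \frac{\log n^*}{\log(1/\delta)\,\log T}\ \le\ \{2\Lambda(T^2)\}^{K},
\]
where $K$ depends only on $C$ and $c>0$ only on the policies. If only the status quo satisfies concentrability, it remains true that $n^*$ is polynomial in $T$ exactly when $\Lambda$ is bounded.

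Thus a substantial change, such as overriding $90\%$ of the decisions of a uniformly randomized policy, can be evaluated at polynomial cost without recovering the state. Moreover, perturbations that behave alike infinitesimally separate at finite size. Action swaps, Gaussian shifts and Gaussian noise follow three different growth laws.

The main step is a horizon-free bound on how much actions can influence any function of a later hidden state (Lemma~\ref{lem:sens}). It implies that welfare, as a function of the size of the change, is bounded on a complex domain that does not shrink with $T$. Finite effects can then be recovered from a limited number of higher-order IPEs by analytic continuation. Our constants are large, and the results concern growth rates rather than practical sample sizes.

\subsection{Related Work}

Existing ways around exponential cost with hidden states use additional structure. Hu and Wager (2023) assume mixing and obtain minimax rates whose exponent deteriorates with the mixing time. Uehara et al.\ (2023) and Zhang and Jiang (2024) require past and future observations to be informative about the hidden state. We use neither kind of condition. Like the main results of the latter paper, ours concern policies that act on a current observation. Jajoo (2026) and Luo et al.\ (2026) prove exponential lower bounds for history-dependent logging.

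Concentrability goes back to Munos (2003), and is normally combined with an observed state and assumptions on a class of value functions (Chen and Jiang, 2019). Foster et al.\ (2022) show that concentrability and realizability do not suffice in general. Jia et al.\ (2024) prove an exponential lower bound for evaluating a deterministic policy from trajectories, with concentrability polynomial in $T$. Our results identify the policy pairs for which bounded concentrability suffices with no function class at all.

Expansions of welfare around the logging policy appear in Tang et al.\ (2020), Farias et al.\ (2022) and Johari et al.\ (2025), and low-order importance weights are used for network interference by Cortez-Rodriguez et al.\ (2023). Kennedy (2019) advocates finite interventions that modify propensities. Re-expanding a series through an analytic change of variable is classical; see Barvinok (2016) and Trefethen (2020). What we add is that concentrability supplies the required domain.

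Several ideas in the proofs come from other areas. Lemma~\ref{lem:sens} extends the weight lemma for regular branching programs of Braverman et al.\ (2014), and we iterate it in the manner of Reingold et al.\ (2013) and Lee et al.\ (2022). Those results concern finitely many states and unbiased inputs. Our proof borrows posterior matching from feedback communication (Horstein, 1963; Shayevitz and Feder, 2011), and its exponential weights parallel those of Hendrickx and Tsitsiklis (2013). Our lower bound is related to complex-analytic constructions for population recovery (Polyanskiy et al., 2017).

\section{Finite Policy Effects with Hidden States}

A \emph{system} consists of standard Borel state spaces, a law for the initial state $U_1$, and kernels that draw $(Y_t,U_{t+1})$ given $(U_t,A_t)$ for $t=1,\dots,T$. Here $A_t$ is an action and $Y_t\in[-1,1]$ is an outcome. The covariate $X_t$ is a measurable function of $U_t$. All these objects are unknown and may vary with $t$ and $T$.

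We observe $n$ independent trajectories $(X_t,A_t,Y_t)_{t\le T}$ generated by a status-quo policy $A_t\sim\pi_t(\cdot\mid X_t)$, so sequential unconfoundedness holds. For a new policy $\pi'_t(\cdot\mid X_t)$, the target is
\[
J(\pi')=\E_{\pi'}\Big[\frac1T\sum_{t=1}^TY_t\Big].
\]
The baseline value $J(\pi)$ is estimated by a sample mean. Both policies have jointly measurable densities with respect to a $\sigma$-finite measure on the action space, and we use the same symbols for the densities. The policies are known, except in Proposition~\ref{prop:est}. Any memory that they use must be included in $X_t$, and hence in $U_t$.

A \emph{latent policy} is any sequence of kernels $\rho_t(\cdot\mid U_t)$. We write $d_t^\rho$ for the law of $U_t$ under $\rho$.

\begin{definition}[Latent concentrability]
\label{def:cover}
A policy $\rho^\circ$ \emph{$C$-covers} the system if $d_t^\rho\le C\,d_t^{\rho^\circ}$ for every latent policy $\rho$ and every $t\le T$.
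\end{definition}

For instance, let $U_t=(\xi,Z_t,X_t)$. Here $\xi$ is an arbitrary fixed trait, which may encode a whole exogenous process, $Z_t$ is a finite carryover variable, and $X_t$ is drawn given $(\xi,Z_t)$. A policy $C$-covers this system if it gives each value of $Z_t$ probability at least $1/C$ given $\xi$. The carryover may persist indefinitely, and $X_t$ may say nothing about it.

Fix $C$. Let $n_1^*(T,\delta)$ be the least $n$ for which some estimator satisfies $\E|\widehat J-J(\pi')|\le\delta$ in every system that $\pi$ $C$-covers. Define $n_2^*(T,\delta)\le n_1^*(T,\delta)$ in the same way over systems that both $\pi$ and $\pi'$ $C$-cover. Finally, set
\begin{equation}
\Lambda(S)=\sup_{t,x,E}\ \max\left\{\frac{1+S\pi'_t(E\mid x)}{1+S\pi_t(E\mid x)},\ \frac{1+S\pi_t(E\mid x)}{1+S\pi'_t(E\mid x)}\right\},
\label{eq:Lambda}
\end{equation}
where $E$ ranges over measurable sets of actions. As $S\to\infty$, $\Lambda(S)$ increases to the least $\kappa\in[1,\infty]$ such that
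\begin{equation}
\kappa^{-1}\pi_t(\cdot\mid x)\le\pi_t'(\cdot\mid x)\le\kappa\,\pi_t(\cdot\mid x)\qquad\text{for all }t,x.
\label{eq:ratio}
\end{equation}

\begin{theorem}[Cost of the horizon]
\label{thm:main}
\emph{(a)} For every $C\ge1$ there is a constant $K=K(C)$ with the following property. For all $\pi,\pi'$, $T\ge2$ and $\delta\in(0,1/2]$ with $\Lambda(T^2)\le\delta T/(16C)$,
\[
\log n_2^*(T,\delta)\le\{2\Lambda(T^2)\}^K\log(1/\delta)\log T .
\]
\emph{(b)} Let $C\ge4$, and let $\pi\ne\pi'$ not depend on $t$. There are $c,\delta_0,T_0>0$, depending only on $(\pi,\pi')$, such that for $T\ge T_0$ and $1/T\le\delta\le\delta_0$,
\[
\log n_2^*(T,\delta)\ge c\min\{\Lambda(\sqrt T),\,T^{1/5}\}\log(1/\delta)\log T .
\]
\end{theorem}

The next result needs no concentrability assumption on the new policy.

\begin{theorem}[When the cost is polynomial]
\label{thm:iff}
Let $C\ge4$, let $\pi\ne\pi'$ not depend on $t$, and take $\delta_0,T_0$ from Theorem~\ref{thm:main}. If \eqref{eq:ratio} holds for some finite $\kappa$, then
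\[
n_1^*(T,\delta)=T^{\Theta(\log(1/\delta))}\qquad\text{for }T\ge T_0,\quad 1/T\le\delta\le\delta_0,
\]
with constants depending only on $(C,\pi,\pi')$. Otherwise $\log n_1^*(T,\delta)/\log T\to\infty$ for every fixed $\delta\le\delta_0$. Both statements also hold for $n_2^*$.
\end{theorem}

Condition \eqref{eq:ratio} is two-sided. Besides the usual overlap requirement, the new policy must keep doing, with comparable probability, everything that the status quo does.

We now apply these results to finite versions of the three perturbations of Lai and Wager (2026). In each case the policies are distinct and time-invariant, $C\ge4$, $\varepsilon$ and $\delta\le\delta_0$ are fixed, and $T\to\infty$. Appendix~\ref{app:ex} computes $\Lambda$.

\begin{example}[\textbf{Action swaps}]
Suppose that $\pi$ gives each of finitely many actions probability at least $p>0$. The new policy replaces the status-quo action, by any rule, with probability $\varepsilon<1$. Then $1-\varepsilon\le\pi'/\pi\le1/p$, and $n_1^*$ is polynomial in $T$.
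\end{example}

\begin{example}[\textbf{Deterministic shift}]
Let $\pi(\cdot\mid x)=\mathcal N(m(x),1)$ and raise every action by $\varepsilon>0$. Then $\log\Lambda(S)\sim\varepsilon\sqrt{2\log S}$, so
\[
(1-o(1))\,\varepsilon\sqrt{\log T}\ \le\ \log\log n_2^*\ \le\ (2K+o(1))\,\varepsilon\sqrt{\log T}.
\]
The cost exceeds every quasi-polynomial in $T$, yet it is below $\exp(T^a)$ for every $a>0$.
\end{example}

\begin{example}[\textbf{Adding noise}]
With the same status quo, add independent $\mathcal N(0,\varepsilon)$ noise, where $0<\varepsilon\le1/2$. Put $\bar\varepsilon=\varepsilon/(1+\varepsilon)$. Then $\Lambda(S)=S^{\bar\varepsilon+o(1)}$, so
\[
T^{\bar\varepsilon/2-o(1)}\ \le\ \log n_2^*\ \le\ T^{2K\bar\varepsilon+o(1)}.
\]
For small $\varepsilon$ the cost is a stretched exponential.
\end{example}

\begin{example}[\textbf{Laplace exploration}]
Let $\pi(a\mid x)=e^{-|a-m(x)|}/2$, and add to each action an independent variable $N$ with $\E e^{|N|}<\infty$. This includes both shifts and Gaussian noise. The ratio $\pi'/\pi$ lies between $\E e^{-|N|}$ and $\E e^{|N|}$, so $n_1^*$ is polynomial in $T$.
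\end{example}

\section{Estimation via Higher-Order Infinitesimal Effects}
\label{sec:est}

Assume for now that \eqref{eq:ratio} holds with $2\le\kappa<\infty$. Let $H_t=\pi'_t(A_t\mid X_t)/\pi_t(A_t\mid X_t)-1$, and let $e_{j,t}$ be the elementary symmetric polynomial of degree $j$ in $H_1,\dots,H_t$. Importance weighting shows that the value of $\pi+\varepsilon(\pi'-\pi)$ is the polynomial
\[
\mathcal J(\varepsilon)=\sum_{j\ge0}\Theta_j\varepsilon^j,\qquad
\Theta_j=\E_\pi\Big[\frac1T\sum_{t=1}^TY_t\,e_{j,t}\Big].
\]
Here $\Theta_1$ is the forward representation of the IPE in Lai and Wager (2026), divided by $T$. We call $\Theta_j$ the IPE of order $j$. Its sample analogue $\widehat\Theta_j$ has variance at most $(\kappa T)^j/n$. We therefore want to approximate $\mathcal J(1)=J(\pi')$ using a number of orders that does not grow with $T$.

For two latent policies $\rho^0,\rho^1$, write $\rho^\theta=(1-\theta)\rho^0+\theta\rho^1$. Let $P_t^\theta f(u)=\E_{\rho^\theta}[f(U_{t+1})\mid U_t=u]$ and $D_t=P_t^1-P_t^0$.

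\begin{lemma}[Total sensitivity]
\label{lem:sens}
Let $\theta\in(0,1)$ and $L\ge1$. Let $\phi_t(u)\in(0,1)$ be measurable, with $\phi_t/(1-\phi_t)$ within a factor $L$ of $\theta/(1-\theta)$. Suppose that the latent policy $(1-\phi_t)\rho_t^0+\phi_t\rho_t^1$ $C$-covers the system, and denote its state laws by $m_t$. Then for every $s\le T$ and every bounded measurable real $f$,
\begin{equation}
\theta(1-\theta)\sum_{t<s}\big\|D_tP^\theta_{t+1}\cdots P^\theta_{s-1}f\big\|_{L^1(m_t)}\le W\|f\|_{L^1(m_s)},
\qquad W=(1+C)e^{4CL}.
\label{eq:sens}
\end{equation}
\end{lemma}

To prove this, we give each unit a random label and steer units with high labels toward high values of $f$. The steering is arranged to leave the overall state law equal to $m_t$. Concentrability then prevents the state from revealing much about the label, so in every period there remain high and low labels to separate. Each period's sensitivity therefore adds to the association between label and value, which is bounded.

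We apply the lemma to the segment from $\pi$ to $\pi'$, prolonged at both ends:
\begin{equation}
\rho^0=\pi-\frac{\pi'-\pi}{\kappa},\qquad \rho^1=\pi'+\frac{\pi'-\pi}{\kappa}.
\label{eq:ends}
\end{equation}
These are policies because of the two sides of \eqref{eq:ratio}. The value of $\rho^\theta$ is $\mathcal J(\varepsilon(\theta))$, where $\varepsilon(\theta)=\{(\kappa+2)\theta-1\}/\kappa$. The policies $\pi$ and $\pi'$ correspond to $\theta_0=1/(\kappa+2)$ and $1-\theta_0$.

\begin{lemma}[A horizon-free domain]
\label{lem:domain}
Suppose that \eqref{eq:ratio} holds with $\kappa\ge2$ and that $\pi$ $C$-covers the system. Put $L=(\kappa+1)^2$, or $L=C$ if $\pi'$ is also known to $C$-cover it, and define $W$ by \eqref{eq:sens}. Then $|\mathcal J(\varepsilon(z))|\le4C$ for every $z\in\mathbb C$ such that $|z-\theta|\le\theta(1-\theta)/(2W)$ for some $\theta\in[\theta_0,1-\theta_0]$.
\end{lemma}

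On the log-odds scale, this domain contains a tube of width of order $1/W$ and length $2\log(\kappa+1)$. We map a disc into the tube and expand there. With $\expit(\zeta)=1/(1+e^{-\zeta})$, define
\[
Q=(\kappa+1)^{16W},\qquad
\zeta(w)=-\log(\kappa+1)-\frac{\log(1-w)}{8W},\qquad
\psi(w)=\varepsilon\big(\expit\zeta(w)\big).
\]
Then $\psi(0)=0$ and $\psi(1-1/Q)=1$. For an order $k\ge1$, let $c_j$ be the degree-$k$ Taylor polynomial of $\psi^j$ at zero, evaluated at $1-1/Q$. Our estimator is
\begin{equation}
\widehat J_k=\sum_{j=0}^kc_j\widehat\Theta_j.
\label{eq:estimator}
\end{equation}
Given the weights $c_j$, it takes $O(nTk)$ operations, using $e_{j,t}=e_{j,t-1}+H_te_{j-1,t-1}$.

\begin{theorem}[Error of the estimator]
\label{thm:est}
Under the conditions of Lemma~\ref{lem:domain}, for every $k\ge1$,
\[
\E\big|\widehat J_k-J(\pi')\big|\le8CQ\,e^{-k/(2Q)}+\frac{(64\kappa T)^{k/2}}{\sqrt n}.
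\]
\end{theorem}

When both policies cover, $W$ does not depend on $\kappa$, so the required order is polynomial in $\kappa$. This lets us treat unbounded ratios by clipping at a level that grows with $T$.

\begin{lemma}[Clipping]
\label{lem:clip}
Suppose that $\pi'$ $C$-covers the system, $\delta\le1$ and $\Lambda(T^2)\le\delta T/(16C)$. There is a policy $\tilde\pi$, determined by $(\pi,\pi',T)$, that satisfies \eqref{eq:ratio} in place of $\pi'$ with $\kappa=4\Lambda(T^2)$, $2C$-covers the system, and has $|J(\tilde\pi)-J(\pi')|\le\delta/4$.
\end{lemma}

In an observational study the weights must be learned. Any polynomial learning rate preserves the form of our bounds.

\begin{proposition}[Estimated weights]
\label{prop:est}
Let $H_t$ be the weights used in \eqref{eq:estimator}, after clipping where it applies, and suppose that $\kappa$ is known. Suppose that, for fixed $\beta_1,\beta_2>0$ and every $N$, an independent sample of $N$ trajectories yields functions $\widehat H_t(x,a)$ with $|\widehat H_t|\le\kappa$ and $\max_t\E|\widehat H_t-H_t|\le T^{\beta_1}N^{-\beta_2}$. Then the plug-in version of \eqref{eq:estimator} attains the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:iff}, with constants that also depend on $\beta_1,\beta_2$.
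\end{proposition}

\section{Lower Bounds}

The systems behind Theorem~\ref{thm:main}(b) are simple. Each unit has a hidden binary attitude, which may be reset whenever an action falls in a set $E$. The reset probability is a hidden trait of the unit. The mean final attitude is then the Laplace transform of a signed measure, evaluated at the number of actions in $E$. We choose a transform that vanishes to high order at the typical status-quo count and is sizeable at the typical count under $\pi'$. The next lemma shows that an order proportional to the ratio of these counts costs only a constant factor in amplitude.

\begin{lemma}
\label{lem:laplace}
Let $\gamma>0$, $\varrho=\min(\gamma,1/\gamma)$ and $k\in\mathbb N$. There is a real function $g$ with $\int_0^\infty|g|\le1+2k\varrho$ such that, for $z\ge0$,
\[
G(z):=\Big(\frac{z-\gamma}{z+\gamma}\Big)^k\frac{z^2}{(1+z)^4}=\int_0^\infty e^{-\xi z}g(\xi)\,d\xi .
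\]
\end{lemma}

Definition~\ref{def:cover} involves policies that no analyst could run. One might hope that overlap among the policies actually being compared would be enough. It is not.

\begin{proposition}
\label{prop:pair}
Let $\pi\ne\pi'$ not depend on $t$. Consider the systems in which
\[
d_t^\pi/3\le d_t^{\pi+\varepsilon(\pi'-\pi)}\le3d_t^\pi\qquad\text{for all }t\text{ and all }\varepsilon\in[0,1].
\]
There is $c>0$ such that, for large $T$, an estimator with $\E|\widehat J-J(\pi')|\le1/20$ on this class needs $n\ge e^{cT}$.
\end{proposition}

\section{Discussion}

Under latent concentrability, infinitesimal effects carry more than local information. If the likelihood ratio is bounded on both sides, the first $O(\log(1/\delta))$ of them determine a finite effect to within $\delta$ at every horizon. In the range of Theorem~\ref{thm:iff}, no method improves the resulting exponent of $T$ by more than a constant factor. The results also bear on design. Gaussian and Laplace exploration both make IPEs estimable at polynomial cost, but only Laplace exploration does so for finite shifts in the worst case. This mirrors the distinction between approximate and pure differential privacy (Dwork and Roth, 2014).

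Several limitations remain. Our $K$ is exponential in $C^2$, and we have not found the correct power of $\Lambda$. When the ratio is unbounded and only the status quo covers, we prove a lower bound but no matching upper bound. Finally, concentrability must hold for a state that includes the policies' memory. This is restrictive for policies that track long running averages of past actions, and we do not claim that it holds in the simulators of Lai and Wager (2026).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Braverman, M., Rao, A., Raz, R. and Yehudayoff, A. (2014). Pseudorandom generators for regular branching programs. \emph{SIAM J. Comput.} 43.

Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. \emph{ICML}.

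Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{J. Causal Inference} 11.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9.

Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. \emph{NeurIPS}.

Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.

Hendrickx, J. and Tsitsiklis, J. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control} 58.

Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} 9.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.

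Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR} 21.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70.

Kennedy, E. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{JASA} 114.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

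Lee, C. H., Pyne, E. and Vadhan, S. (2022). Fourier growth of regular branching programs. \emph{RANDOM}.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Munos, R. (2003). Error bounds for approximate policy iteration. \emph{ICML}.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{COLT}.

Reingold, O., Steinke, T. and Vadhan, S. (2013). Pseudorandomness for regular branching programs via Fourier analysis. arXiv:1306.3004.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory} 57.

Tang, Y., Valko, M. and Munos, R. (2020). Taylor expansion policy optimization. arXiv:2003.06259.

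Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60.

Uehara, M., Kiyohara, H., Bennett, A., Chernozhukov, V., Jiang, N., Kallus, N., Shi, C. and Sun, W. (2023). Future-dependent value-based off-policy evaluation in POMDPs. \emph{NeurIPS}.

Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.
\par}

\appendix
\section{Proof of technical results}

\subsection{Proof of Lemma~\ref{lem:sens}}

Put $V_s=f$. For $t<s$, put $V_t=P_t^\theta V_{t+1}$ and $\Delta_t=D_tV_{t+1}$. Then
\begin{equation}
P_t^1V_{t+1}-V_t=(1-\theta)\Delta_t,\qquad P_t^0V_{t+1}-V_t=-\theta\Delta_t.
\label{eq:drift}
\end{equation}

\paragraph{Step 1. Construct the labeled population.}
Let $R$ be uniform on $[0,1]$ and independent of $U_1$. We define recursively a process with two properties: given $R=r$ it follows a latent policy, and marginally $U_t\sim m_t$.

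Suppose that both properties hold up to time $t$. By coverage, the law of $U_t$ given $R=r$ is at most $Cm_t$. So $(R,U_t)$ has a density at most $C$ with respect to $\mathrm{Leb}\otimes m_t$. Since $U_t\sim m_t$, this is also the conditional density of $R$ given $U_t$. Fix a jointly measurable version that is a probability density bounded by $C$ for every $u$.

At state $u$, split the labels at a conditional quantile $q=q_t(u)$ into an upper group $\{R>q\}$ and a lower group $\{R\le q\}$, as follows.
\begin{itemize}
\item If $\Delta_t(u)\ge0$, the upper group has conditional probability $\phi_t(u)$ and uses $\rho^1_t$. The lower group uses $\rho^0_t$.
\item If $\Delta_t(u)<0$, the upper group has conditional probability $1-\phi_t(u)$ and uses $\rho^0_t$. The lower group uses $\rho^1_t$.
\end{itemize}
For fixed $r$ this rule is a measurable function of $u$. Given $U_t=u$ it uses $\rho^1_t$ with probability $\phi_t(u)$, so $U_{t+1}\sim m_{t+1}$. This completes the recursion.

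\paragraph{Step 2. Separate the groups.}
Let $\lambda=4CL$. Given $U_t=u$, let $G_+$ and $G_-$ be the means of $e^{\lambda R}$ in the upper and lower groups. Then $1\le G_-\le e^{\lambda q}\le G_+$. If the lower group has probability at least $1/2$, the density bound gives
\[
G_-\le2C\int_{-\infty}^qe^{\lambda r}dr=2Ce^{\lambda q}/\lambda .
\]
Otherwise the upper group has probability at least $1/2$, and Jensen's inequality gives
\[
1/G_+\le2C\int_q^\infty e^{-\lambda r}dr=2Ce^{-\lambda q}/\lambda .
\]
In both cases $G_+\ge\lambda G_-/(2C)=2LG_-$.

\paragraph{Step 3. Telescope.}
Write $\phi_t(u)=\theta w_1$ and $1-\phi_t(u)=(1-\theta)w_0$. By assumption $w_1/w_0\in[1/L,L]$. Since $\theta w_1+(1-\theta)w_0=1$, both are at least $1/L$. Let $w_+$ be the one that belongs to the policy used by the upper group, and let $w_-$ be the other. By \eqref{eq:drift},
\[
\E\big[e^{\lambda R}\{V_{t+1}(U_{t+1})-V_t(U_t)\}\mid U_t=u\big]
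=\theta(1-\theta)|\Delta_t(u)|\,(w_+G_+-w_-G_-).
\]
The last factor is at least $w_+(G_+-LG_-)\ge w_+LG_-\ge1$. Summing over $t<s$,
\[
\theta(1-\theta)\sum_{t<s}\|\Delta_t\|_{L^1(m_t)}\le\E[e^{\lambda R}f(U_s)]-\E[e^{\lambda R}]\,\E[V_1(U_1)].
\]
Finally, $\E V_1(U_1)=\E_{\rho^\theta}f(U_s)$ is at most $C\|f\|_{L^1(m_s)}$ in absolute value. So the right side is at most $(1+C)e^\lambda\|f\|_{L^1(m_s)}$. \qed

\subsection{Proof of Lemma~\ref{lem:domain}}

Fix $\theta\in[\theta_0,1-\theta_0]$, with $\rho^0,\rho^1$ as in \eqref{eq:ends}.

\paragraph{Step 1. Verify the hypothesis of Lemma~\ref{lem:sens}.}
For $L=(\kappa+1)^2$, take $\phi_t\equiv\theta_0$, which gives the policy $\pi$. The odds of $\theta$ and $\theta_0$ differ by a factor of at most $(\kappa+1)^2$.

Now suppose that both policies cover. Write $\theta=(1-v)\theta_0+v(1-\theta_0)$ with $v\in[0,1]$, and put $m_t=(1-v)d_t^\pi+vd_t^{\pi'}$. Let $h_t,h'_t$ be the densities of $d_t^\pi,d_t^{\pi'}$ with respect to $m_t$. Choose versions with $(1-v)h_t+vh'_t=1$ and $h_t'/h_t\in[1/C,C]$ everywhere.

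Consider the latent policy that uses $\pi'$ with probability $vh'_t(u)$ and $\pi$ otherwise. By induction on $t$ its state laws are $m_t$, so it $C$-covers. It equals $(1-\phi_t)\rho^0_t+\phi_t\rho^1_t$, where
\[
\frac{\phi_t}{1-\phi_t}=\frac{(1-v)\theta_0h_t+v(1-\theta_0)h'_t}{(1-v)(1-\theta_0)h_t+v\theta_0h'_t}.
\]
The numerator is $\theta$ times a weighted average of $h_t$ and $h'_t$. The denominator is $1-\theta$ times another such average. Hence $L=C$ is admissible.

\paragraph{Step 2. Expand around $\theta$.}
For complex $z$, put $P_t^z=P_t^\theta+(z-\theta)D_t$. Let $f$ be real and bounded, and let $j\ge1$. The coefficient of $(z-\theta)^j$ in $\E[(P_1^z\cdots P_{s-1}^zf)(U_1)]$ is
\[
\sum_{t_1<\dots<t_j<s}\E_{\rho^\theta}\,f_{t_1,\dots,t_j}(U_{t_1}).
\]
Here $f_{t_1,\dots,t_j}$ is obtained from $P^\theta_{t_1}\cdots P^\theta_{s-1}f$ by replacing each $P^\theta_{t_i}$ with $D_{t_i}$. By coverage, each summand is at most $C\|f_{t_1,\dots,t_j}\|_{L^1(m_{t_1})}$ in absolute value.

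Sum over $t_1$ using Lemma~\ref{lem:sens}, with terminal time $t_2$ and function $f_{t_2,\dots,t_j}$. Then sum over $t_2$, and continue until the terminal time is $s$ and the function is $f$. This bounds the coefficient by $C\{W/(\theta(1-\theta))\}^j\|f\|_\infty$, which also holds for $j=0$. Therefore, when $|z-\theta|\le\theta(1-\theta)/(2W)$,
\[
\big|\E[(P_1^z\cdots P_{s-1}^zf)(U_1)]\big|\le2C\|f\|_\infty .
\]

Let $y_s^\theta(u)=\E_{\rho^\theta}[Y_s\mid U_s=u]$ and $y_s^z=y_s^\theta+(z-\theta)(y_s^1-y_s^0)$. The identity
\[
\mathcal J(\varepsilon(z))=\frac1T\sum_{s=1}^T\E[(P_1^z\cdots P^z_{s-1}y_s^z)(U_1)]
\]
holds on $[0,1]$, and both sides are polynomials, so it holds on $\mathbb C$. Since $|z-\theta|\le1/8$, its modulus is at most $2C(1+2/8)\le4C$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

\paragraph{Step 1. Bias.}
Put $\ell=\log(\kappa+1)$, $r_0=1-1/Q$ and $r_1=1-1/(2Q)$. For $|w|\le r_1$ we have $1/(2Q)\le|1-w|\le2$ and $|\arg(1-w)|<\pi/2$. As $\log Q=16W\ell$, we can write $\zeta(w)=\zeta_0+\Delta$, where $\zeta_0\in[-\ell,\ell]$ and
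\[
|\Delta|\le\frac{\{(\log2)^2+\pi^2/4\}^{1/2}}{8W}\le\frac1{4W}.
\]
Let $\theta=\expit\zeta_0$, which lies in $[\theta_0,1-\theta_0]$. Since $|e^\Delta-1|\le4|\Delta|/3\le1/3$,
\[
|\expit\zeta(w)-\theta|=\frac{\theta(1-\theta)|e^\Delta-1|}{|1+\theta(e^\Delta-1)|}\le2|\Delta|\,\theta(1-\theta)\le\frac{\theta(1-\theta)}{2W}.
\]
Thus $\psi$ is analytic near the closed disc of radius $r_1$. On this disc $|\psi|\le2$, because $\varepsilon(\theta)\in[0,1]$ and $\varepsilon(\cdot)$ has slope at most $2$. Also $|\mathcal J\circ\psi|\le4C$ there, by Lemma~\ref{lem:domain}.

Because $\psi(0)=0$, the degree-$k$ Taylor polynomial of $\mathcal J\circ\psi$ takes the value $\sum_{j\le k}c_j\Theta_j$ at $r_0$. Moreover $\mathcal J(\psi(r_0))=J(\pi')$ and $1-r_0/r_1\ge1/(2Q)$. Cauchy's estimates give
\[
\Big|J(\pi')-\sum_{j\le k}c_j\Theta_j\Big|\le4C\sum_{l>k}(r_0/r_1)^l\le8CQ\,e^{-k/(2Q)},
\qquad |c_j|\le(k+1)2^j .
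\]

\paragraph{Step 2. Variance.}
Given the past and $U_t$, the weight $H_t$ has mean zero and second moment at most $\kappa$. Hence
\[
\E e_{j,t}^2\le\E e_{j,t-1}^2+\kappa\,\E e_{j-1,t-1}^2,
\]
and by induction $\E e_{j,t}^2\le\kappa^j\binom tj\le(\kappa T)^j$. The contribution of one trajectory to $\widehat J_k$ therefore has $L^2$ norm at most
\[
\sum_{j\le k}(k+1)2^j(\kappa T)^{j/2}\le(k+1)^2(4\kappa T)^{k/2}\le(64\kappa T)^{k/2}.
\]
Averaging over $n$ trajectories proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:clip}}

Write $S=T^2$, $\Lambda=\Lambda(S)$ and $\tau=2\Lambda/S$, so that $\tau T\le\delta/(8C)$. Fix $(t,x)$ and suppress it from the notation.

The set $E_+=\{\pi'>2\Lambda\pi\}$ has $\Lambda\pi(E_+)\le\pi'(E_+)/2$. So \eqref{eq:Lambda} gives $1+S\pi'(E_+)\le\Lambda+S\pi'(E_+)/2$, that is, $\pi'(E_+)\le2(\Lambda-1)/S$. By symmetry, $E_-=\{\pi>2\Lambda\pi'\}$ has $\pi(E_-)\le2(\Lambda-1)/S$.

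Clip the density $\pi'$ to the interval $[\pi/(2\Lambda),2\Lambda\pi]$. This changes it in $L^1$ by at most $\pi'(E_+)+\pi(E_-)/(2\Lambda)\le\tau$. Normalize the result to obtain $\tilde\pi$. The normalizing constant is within $\tau\le1/2$ of one. So \eqref{eq:ratio} holds with $\kappa=4\Lambda$, and $\tilde\pi$ is within $\tau$ of $\pi'$ in total variation.

Let $\nu$ be the normalized minimum of $\pi'$ and $\tilde\pi$. Then $\pi'=(1-\tau)\nu+\tau\nu'$ and $\tilde\pi=(1-\tau)\nu+\tau\tilde\nu$ for some policies $\nu',\tilde\nu$. Both processes use $\nu$ in every period with probability at least $1-\tau T$. Hence their values differ by at most $2\tau T\le\delta/4$.

Conditioning on the periods in which $\nu'$ is used writes $d_t^{\pi'}$ as a mixture of state laws of latent policies. Each of these is at most $Cd_t^{\pi'}$, so
\[
d_t^{\pi'}\le(1-\tau)^{t-1}d_t^\nu+\tau TC\,d_t^{\pi'}\le d_t^{\tilde\pi}+\tfrac12d_t^{\pi'}.
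\]
Thus $d_t^{\pi'}\le2d_t^{\tilde\pi}$, and $\tilde\pi$ $2C$-covers. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Apply Theorem~\ref{thm:est} to the pair $(\pi,\tilde\pi)$ from Lemma~\ref{lem:clip}, with coverage constant $2C$ and $L=2C$. Then $W$ depends only on $C$, and $\kappa=4\Lambda(T^2)\le T$. Choose
\begin{equation}
k=\big\lceil2Q\log(64CQ/\delta)\big\rceil,\qquad n=\big\lceil16(64\kappa T)^k/\delta^2\big\rceil .
\label{eq:kn}
\end{equation}
The clipping error and the two terms in Theorem~\ref{thm:est} are each at most $\delta/4$. Since $Q=(\kappa+1)^{16W}$ and $2\Lambda(T^2)\ge2$, we obtain $\log n\le\{2\Lambda(T^2)\}^K\log(1/\delta)\log T$ for a suitable $K(C)$. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

Write $G=B^kh$, with $B(z)=(z-\gamma)/(z+\gamma)$ and $h(z)=z^2/(1+z)^4$. The rational function $G$ vanishes at infinity and has only negative real poles. By partial fractions it is the Laplace transform of a real, exponentially decaying function $g$, and $-G'$ is the transform of $\xi g(\xi)$. At $z=iy$ with $y$ real,
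\[
|B|=1,\qquad |B'|=\frac{2\gamma}{\gamma^2+y^2},\qquad |h|=\frac{y^2}{(1+y^2)^2},\qquad |h'|=\frac{2|y|}{(1+y^2)^2}.
\]
Both $|h|$ and $|h'|$ are at most $1/(1+y^2)$. Bounding $\gamma^2+y^2$ below by $y^2$ or by $\gamma^2$ gives $|B'h|\le2\varrho/(1+y^2)$. Hence $|G|$ and $|G'|$ are both at most $(1+2k\varrho)/(1+y^2)$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int_0^\infty|g|\Big)^2\le\frac\pi2\int_0^\infty(1+\xi^2)g^2\,d\xi
=\frac14\int_{\mathbb R}\{|G(iy)|^2+|G'(iy)|^2\}\,dy\le\frac\pi4(1+2k\varrho)^2 .
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use Le Cam's two-point bound. If two systems have $J(\pi')=\pm J_0$, and their $n$-sample laws are within $\mathrm{TV}$ in total variation, then every estimator has mean absolute error at least $J_0(1-\mathrm{TV})$ in one of them. All constants below depend only on $(\pi,\pi')$, and $T$ is sufficiently large.

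\paragraph{Step 1. Construct the systems.}
Since $\pi\ne\pi'$, we can fix $\varrho_0<1$ with $\Lambda(1)>1/\varrho_0$. For a covariate value $x$ and a set of actions $E$, write $p=\pi(E\mid x)$ and $p'=\pi'(E\mid x)$, and put
\[
\gamma=\frac{1+\sqrt T\,p}{1+\sqrt T\,p'},\qquad\varrho=\min(\gamma,1/\gamma).
\]
Choose $(x,E)$ so that $\varrho\le\min\{\varrho_0,\,2/\Lambda(\sqrt T)\}$.

Let $T_1=\lfloor T/2\rfloor$ and $N_0=T_1/\sqrt T\ge\sqrt T/3$. Define the shifted count $M=N_0+\#\{t\le T_1:A_t\in E\}$. We take $X_t\equiv x$, so $M$ has mean $M_0=N_0+T_1p$ under $\pi$ and mean $M_1=N_0+T_1p'$ under $\pi'$. Note that $M_0/M_1=\gamma$.

Let $k$ be an even integer, chosen below, and take $G,g$ from Lemma~\ref{lem:laplace}. The state is $U_t=(\xi,Z_t)$, where $\xi$ has density $|g|/\|g\|_1$ and $Z_t\in\{-1,1\}$. The two systems differ only in the sign of
\[
\E[Z_1\mid\xi]=\pm\frac{\|g\|_1}{2(1+2k\varrho)}\operatorname{sign}(g(\xi))\,e^{-\xi N_0/M_1}.
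\]
If $t\le T_1$ and $A_t\in E$, then with probability $1-e^{-\xi/M_1}$ we draw $Z_{t+1}$ as a fresh fair sign. In every other case $Z_{t+1}=Z_t$. Outcomes are $Y_t=Z_t\mathbf 1\{t>T_1\}$.

Under $\pi$ or $\pi'$ the actions are independent of the state, so $|\E[Z_t\mid\xi]|\le1/2$. Each sign has conditional probability at least $1/4$, and no policy changes the law of $\xi$. Hence both policies $4$-cover both systems. An observed trajectory is equivalent to the actions together with $Z_T$, and
\[
\E[Z_T\mid A_1,\dots,A_T]=\pm F,\qquad F=\frac{G(M/M_1)}{2(1+2k\varrho)}\in[0,1/2].
\]

\paragraph{Step 2. Separate the values.}
Put $\eta=(1-\varrho_0)/2$ and $z=M/M_1$. Under $\pi'$, Chebyshev's inequality gives $|z-1|\le\eta$ with probability at least $1-1/(\eta^2M_1)\ge1/2$. On this event $z^2/(1+z)^4\ge4/81$. Also $v=\min(z/\gamma,\gamma/z)$ satisfies
\[
v\le\frac{\varrho}{1-\eta}\le\min(2\varrho,v_0),\qquad v_0=\frac{2\varrho_0}{1+\varrho_0}<1,
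\]
so that
\[
\Big|\frac{z-\gamma}{z+\gamma}\Big|=\frac{1-v}{1+v}\ge e^{-2v/(1-v)}\ge e^{-4\varrho/(1-v_0)} .
\]
Put $K_1=2+4/(1-v_0)$. Using $F\ge0$ and $1+2k\varrho\le e^{2k\varrho}$, the two values are $\pm J_0$ with
\[
J_0\ge\tfrac12\E_{\pi'}F\ge e^{-K_1k\varrho}/162 .
\]

Let $\bar\Lambda=\min\{\Lambda(\sqrt T),T^{1/5}\}$, and let $k$ be the largest even integer not exceeding $\bar\Lambda\log(1/\delta)/(4K_1)$. Since $\varrho\le2/\bar\Lambda$, we have $J_0\ge\sqrt\delta/162$. For small enough $\delta_0$, therefore, $J_0\ge2\delta$ and $k\ge\max\{2,\,\bar\Lambda\log(1/\delta)/(8K_1)\}$. Since $\delta\ge1/T$, also $k\le T^{1/5}\log T$.

\paragraph{Step 3. Compare the status-quo laws.}
Let $\beta=|M-M_0|/(M+M_0)\in[0,1]$, so that $F\le\beta^k/2$. Under $\pi$, Bernstein's inequality gives, for $0\le s\le1$,
\[
\Pr(\beta\ge s)\le\Pr(|M-M_0|\ge sM_0)\le2e^{-s^2M_0/3}.
\]
Integrating, and using $M_0\ge\sqrt T/3$,
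\[
\E_\pi\beta^{2k}\le2\,k!\,(3/M_0)^k\le2(3k/M_0)^k\le2T^{-k/4}.
\]
Two random signs with means $\pm F$ have $\chi^2$ divergence $4F^2/(1-F^2)\le16F^2/3$. So the Kullback--Leibler divergence between single trajectories is at most $3T^{-k/4}$. Accuracy $\delta$ requires $\mathrm{TV}\ge1/2$, and Pinsker's inequality then gives $n\ge T^{k/4}/6\ge T^{k/8}$. The lower bound on $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

Suppose that \eqref{eq:ratio} holds, and enlarge $\kappa$ to be at least $2$. Apply Theorem~\ref{thm:est} directly to $(\pi,\pi')$ with $L=(\kappa+1)^2$. Then $Q$ depends only on $(C,\kappa)$, and the choice \eqref{eq:kn} gives $\log n_1^*=O(\log(1/\delta)\log T)$. Theorem~\ref{thm:main}(b) gives the matching lower bound on $n_2^*\le n_1^*$, since $\Lambda\ge1$.

If \eqref{eq:ratio} fails for every finite $\kappa$, then $\Lambda(\sqrt T)\to\infty$. Theorem~\ref{thm:main}(b) then gives $\log n_2^*/\log T\to\infty$, and the same follows for $n_1^*$. \qed

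\subsection{Proof of Proposition~\ref{prop:est}}

Both $H_t$ and $\widehat H_t$ are bounded by $\kappa$. Replacing factors one at a time changes a product of $j$ weights by at most $j\kappa^{j-1}T^{\beta_1}N^{-\beta_2}$ in $L^1$. Each $e_{j,t}$ has at most $T^j$ terms. So the estimator changes in $L^1$ by at most
\[
\sum_{j\le k}(k+1)2^j\,j\,(\kappa T)^j\,T^{\beta_1}N^{-\beta_2}\le(16\kappa T)^k\,T^{\beta_1}N^{-\beta_2}.
\]
This is at most $\delta/4$ for some $N$ with $\log N=O(\log n)$, where $n$ is given by \eqref{eq:kn}. The other errors sum to at most $3\delta/4$. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}

Fix $(x,E)$ with $p=\pi(E\mid x)\ne p'=\pi'(E\mid x)$, and take $X_t\equiv x$. Let $T_1=\lfloor T/2\rfloor$, $b=T_1p'$ and $\Delta=T_1|p-p'|/2$. Let $N$ count the periods $t\le T_1$ with $A_t\in E$.

Draw a hidden trait $\omega$ from the Fej\'er distribution, whose characteristic function is $(1-|s|/\Delta)_+$. Given $\omega$, draw a hidden angle with density $\{1\pm\frac12\cos(\varphi+\omega b)\}/(2\pi)$. In each period $t\le T_1$ the outcome is zero, and the angle advances by $\omega$ if $A_t\in E$. After period $T_1$, replace the whole state by a sign $Z$ whose conditional mean is the cosine of the final angle. From then on the state stays fixed and $Y_t=Z$.

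Under every mixture of $\pi$ and $\pi'$, the density of the angle given $\omega$ stays between $1/2$ and $3/2$ times the uniform density, and
\[
\E[Z\mid A_1,\dots,A_T]=\pm\tfrac14\E_\omega\cos\{\omega(N-b)\}=\pm\tfrac14\big(1-|N-b|/\Delta\big)_+ .
\]
So both systems belong to the stated class. Under $\pi'$ we have $\E|N-b|/\Delta\to0$, so their values are $\pm J_0$ with $J_0\ge1/10$ for large $T$. Under $\pi$ the two trajectory laws agree outside $\{|N-b|<\Delta\}$. By Hoeffding's inequality this event has probability at most $e^{-T_1(p-p')^2/2}$. Le Cam's bound shows that accuracy $1/20$ requires $n\ge\frac12e^{T_1(p-p')^2/2}$. \qed

\subsection{Calculations for the examples}
\label{app:ex}

Suppose that $\pi'\le M\pi$ outside a set $F$. Then for every $E$,
\begin{equation}
\frac{1+S\pi'(E)}{1+S\pi(E)}\le\max\{1+S\pi'(F),\,M\}.
\label{eq:tail}
\end{equation}
By translation we may take $m(x)=0$.

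For the Gaussian shift, the likelihood ratio is $e^{\varepsilon a-\varepsilon^2/2}$. Take $F=\{a>\varepsilon+\sqrt{2\log S}\}$, so that $\pi'(F)\le1/S$. Then \eqref{eq:tail} and symmetry give $\Lambda(S)\le\max\{2,\exp(\varepsilon\sqrt{2\log S}+\varepsilon^2/2)\}$. Conversely, take $E=\{a>z\}$ with $\pi(E)=1/S$. Then $z\sim\sqrt{2\log S}$ and $\Lambda(S)\ge\frac12e^{\varepsilon z-\varepsilon^2/2}$.

For added noise, the likelihood ratio is $(1+\varepsilon)^{-1/2}e^{\bar\varepsilon a^2/2}$. So the second ratio in \eqref{eq:Lambda} is at most $\sqrt{1+\varepsilon}$. Take $F=\{|a|>z\}$ with $\pi(F)=1/S$, so that $z^2\sim2\log S$. Both $S\pi'(F)$ and the likelihood ratio at $z$ equal $S^{\bar\varepsilon+o(1)}$. The upper bound on $\Lambda(S)$ follows from \eqref{eq:tail}, and the lower bound follows by taking $E=F$.

\end{document}
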